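\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{dff}{Definition}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Ent}{\mathbf{H}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cat}{{}^\frown}

\title{Deterministic Players Against Oracles:\\ A Continuum of Values in Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In an infinitely repeated zero-sum game, a player with random bits secures the value $v$ of the stage game. We ask what computable deterministic players can secure against deterministic environments that are computable from an oracle. For {\sc Even-Odds} between two fixed sequences this is the Gamma question, and the answer is always $0$, $1/2$ or $1$. We show that there is a continuum of answers when both sides see the past moves. For every finite stage game with rational payoffs, each real between the pure maxmin and $v$ is the exact limit superior value of some oracle. Each real between $v$ and the pure minmax is the exact limit inferior value of some oracle. The two remaining ranges are not determined here. Both results follow from a finite theorem, which says that the prediction of reactive opponents cannot be boosted by any fixed number of adaptive calls to a weaker predictor.
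\end{abstract}

\section{The Minotaur Goes to Delphi}

A hero and the minotaur play {\sc Even-Odds} forever. In each round both announce a bit, and the hero scores if the bits differ. With a fair coin he would score in half of the rounds. But he has no coin and must follow an algorithm. The minotaur, meanwhile, has been to Delphi. With the oracle's help he holds every algorithmic hero to 40 percent in the long run. He would like to do better. He may ask the oracle as many questions as he likes, including questions about imaginary games against other heroes.

If the hero is blindfolded and never sees the minotaur's bits, then any such oracle can be used to push him down to 1 percent (Section \ref{sec:blind}). Without the blindfold, this can fail completely.

\begin{center}
\textit{Some oracle lets the minotaur hold every hero to 40 percent,\\ yet no use of that oracle holds every hero to a lower rate.}
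\end{center}

In general, let $g:I\times J\to\mathbb{Q}$ be the player's payoff in a finite zero-sum stage game with mixed value $v$. Its pure maxmin and pure minmax are
$$v_-=\max_i\min_j g(i,j),\qquad v_+=\min_j\max_i g(i,j).$$
Strategies are deterministic and see all past moves. Let $G_m(p,q)$ be the total payoff of player $p$ against environment $q$ in the first $m$ rounds. For an oracle $A$, put
$$\overline V(A)=\inf_{q\le_T A}\ \sup_{p}\ \limsup_m\frac{G_m(p,q)}m,\qquad
\underline V(A)=\inf_{q\le_T A}\ \sup_{p}\ \liminf_m\frac{G_m(p,q)}m,$$
where $p$ ranges over the total computable players. Both numbers lie in $[v_-,v_+]$. A probabilistic player secures $v$ almost surely, so $v-\overline V(A)$, when positive, is a loss that no derandomization avoids.

\begin{thr}[Continuum of Values]
\label{thr:main}
Let $g$ be a finite zero-sum stage game with rational payoffs.
\begin{enumerate}
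\item[(a)] For every real $\delta\in[v_-,v]$ there is an oracle $A$ with $\overline V(A)=\delta$.
\item[(b)] For every real $\delta\in[v,v_+]$ there is an oracle $A$ with $\underline V(A)=\delta$.
\end{enumerate}
\end{thr}

The question comes from Epstein's \textbf{Game Derandomization} \cite{Ep}. He bounds the Kolmogorov complexity of deterministic players in repeated games against possibly uncomputable opponents. His player depends on the number of rounds, and his Lose/No-Halt example shows that derandomization can fail in infinite play. Theorem \ref{thr:main}(a) says that in repeated games every size of loss between $0$ and $v-v_-$ occurs.

The closest earlier results point the other way. For {\sc Even-Odds} we have $v_-=0$, $v=1/2$ and $v_+=1$. If both sides are restricted to fixed sequences, then $\underline V$ is the invariant $\Gamma$ of Andrews, Cai, Diamondstone, Jockusch and Lempp \cite{ACDJL}. It has no value in $(1/2,1)$ by \cite{HJMS}, and none in $(0,1/2)$ by Monin's answer to the \textbf{Gamma question} \cite{Mo}. Monin and Nies \cite{MN} proved the corresponding collapse for the dual invariant. There are similar zero-one laws for the packing dimension of Turing degrees \cite{FHPVW} and for the Hausdorff dimension of Turing ideals \cite{Wa}; see also \cite{Go}. Theorem \ref{thr:main}(b) shows that interaction fills the whole gap $(1/2,1)$. It does not decide whether $\underline V$ can lie in $(0,1/2)$.

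Miller's degree of Hausdorff dimension $1/2$ \cite{Mi} shows that randomness cannot always be amplified. Here it is the ability to predict that cannot be amplified, and the obstacle is feedback. Repeated games between computability classes were studied by Hu \cite{Hu} and by Brand and Dowe \cite{BD}.

\section{Setup}

We rescale $g$ to take values in $[0,1]$. A \emph{history} is a finite sequence over $I\times J$, and $G(u)$ is the total payoff of the history $u$. A \emph{target} is a map from histories to $I$. A \emph{predictor} is a map from histories to $J$, and it tries to keep the payoff low. The player is the target in Theorem \ref{thr:main}(a). The roles will be exchanged for part (b).

A finite strategy $p$ of \emph{depth} $|p|=n$ is defined on the histories of length less than $n$. The set of targets of depth $n$ is $\mathcal S_n$. The \emph{continuation} of $p$ after $u$ is $u'\mapsto p(uu')$. The strategy $p\cat r$ follows $p$ for $|p|$ rounds and then starts $r$ afresh. A strategy is \emph{consistent} with a history if it prescribes the moves of its side in that history. When a Turing functional is meant to compute a strategy, an illegal output counts as divergence.

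The \emph{density} of a subset of a finite set is its uniform probability. Shannon entropy $\Ent$ and mutual information $\I$ use natural logarithms. The \emph{type} of a word is the empirical distribution of its letters. If $\nu$ is a type for length $m$, then at most $e^{m\Ent(\nu)}$ words have type $\nu$, and $m$ independent samples from $\nu$ have type $\nu$ with probability at least $(m+1)^{-|I|}$ \cite{CT}. We use the inequalities of Hoeffding, Azuma and McDiarmid, and the classical halving algorithm in the following form.

\begin{lmm}[Elimination]
\label{lmm:elim}
Let $P$ be a finite set of targets. Starting at any round, a predictor can hold every member of $P$ to at most $v_-m+\log_2|P|$ in the next $m$ rounds, for all $m$.
\end{lmm}
\begin{proof}
Guess the most common next move among the members consistent with the history, and play a best response. A right guess concedes at most $v_-$. A wrong guess removes at least half of those members.
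\end{proof}

\section{The Blindfolded Hero}
\label{sec:blind}

We first record what happens without feedback. The argument is a standard use of somewhere condensers, as in \cite{BKSSW}. The \emph{error rate} of a predictor on a binary sequence is the upper density of its wrong guesses.

\begin{prp}
\label{prp:blind}
Let $A,B$ be oracles and $\gamma,\eta>0$. Suppose every sequence $x\le_TA$ has a $B$-computable predictor with error rate at most $1/2-\gamma$. Then every such $x$ has one with error rate at most $\eta$. If one predictor serves all $x$ in the hypothesis, then one serves all $x$ in the conclusion.
\end{prp}
\begin{proof}
Assume $\gamma$ is rational. Take integers $R\ge1+2/\gamma$, $C\ge4R/\eta$ and $k\ge4C/\gamma^2$. For large $m$ there are maps $f_1,\dots,f_k:\{0,1\}^{Cm}\to\{0,1\}^m$ such that $|\bigcap_af_a^{-1}(Y_a)|<4^m$ whenever all $Y_a$ have density at most $e^{-\gamma^2m/2}$. Indeed, random maps fail with probability at most $2^{k2^m}(2^{Cm}e^{-2Cm})^{4^m}<1$. Such maps can be found by search.

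Cut $x$ into pieces of lengths $Cm_i$, where $m_i=R^i$. Applying $f_a$ to each piece gives a sequence $x^a\le_TA$. For large $i$, the predictor for $x^a$ makes at most $(1-\gamma)m_i/2$ errors on piece $i$. By Hoeffding's inequality, this confines that piece to a set of density at most $e^{-\gamma^2m_i/2}$, which $B$ computes from the earlier pieces. So piece $i$ of $x$ lies in a known list of size $4^{m_i}$, and halving makes at most $2m_i$ errors on it. The error rate is at most $4R/C$.
\end{proof}

So in {\sc Even-Odds}, $\overline V$ omits $(0,1/2)$ if the players are fixed sequences, and $\underline V$ omits $(1/2,1)$ if the environments are fixed sequences.

\section{Leaky Channels}

A \emph{channel} $W(j|i)$ answers the target's current move $i$ with a random $j$. Put $g(i,W)=\sum_jW(j|i)g(i,j)$. Let $\I(\nu,W)$ be the mutual information between input and output when the input has law $\nu$. The \emph{leakage} $\kappa(W)\in[0,1]$ is the least $\kappa$ such that $\I(\nu,W)\le\kappa\Ent(\nu)$ for all $\nu$.

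A channel is not a legal predictor, because it looks at the current move. The next lemma replaces it by a legal predictor which knows only a fraction of the target's secret. Entropy accounting of this kind in repeated games goes back to Neyman and Okada \cite{NO}.

\begin{lmm}[Freezing]
\label{lmm:freeze}
Let $d$ be a finite random variable that selects a target $p_d$. For each history $u$, let $W_u$ be a channel of leakage at most $\kappa$. Let $\omega$ be the random history of length $N$ in which $p_d$ is answered through $W_u$ at each $u$. There is a random predictor $q$ of depth $N$, jointly distributed with $(d,\omega)$, such that $\omega$ is the play of $p_d$ against $q$ and
$$\I(d;q)\le\kappa\Ent(d).$$
Moreover, $q(u)=j$ whenever $W_u$ always outputs $j$.
\end{lmm}
\begin{proof}
Let $(i_m,j_m)$ be round $m$ of $\omega$, and let $u_m$ be the history before it. Let $P_u$ be the law of the next answer given that $\omega$ extends $u$. If that event has probability zero, let $P_u$ be any row of $W_u$. Define $q$ to agree with $\omega$ along $\omega$. At all other $u$, draw $q(u)$ independently from $P_u$.

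Put $Q(q)=\prod_uP_u(q(u))$. In the ratio $\Pr(q|d)/Q(q)$, the factors off the play cancel. Hence
$$\I(d;q)\le\E\ln\frac{\Pr(q|d)}{Q(q)}=\sum_m\I(i_m;j_m|u_m)\le\kappa\sum_m\Ent(i_m|u_m).$$
Since $d$ and $u_m$ determine $i_m$, we have $\Ent(i_m|u_m)\le\I(d;i_m,j_m|u_m)$. By the chain rule, these terms sum to at most $\Ent(d)$.
\end{proof}

The second lemma gives a channel that concedes less than $\delta$, and a betting test which shows that conceding less than $\rho<\delta$ takes more leakage. A permutation $\pi$ of $\{1,\dots,w\}$ acts on words by $(\pi d)_{\pi(a)}=d_a$. For $x\in I^w$, let $q[x]\in J^w$ be the answers of the predictor $q$ to the moves $x$. For $y\in J^w$, put $G(x,y)=\sum_ag(x_a,y_a)$.

\begin{lmm}[Test]
\label{lmm:test}
From rationals $v_-<\rho<\delta\le v$ one can compute rationals $\kappa\in(0,1)$ and $\lambda>0$, a rational channel $W$, a length $w$, a set $T\subseteq I^w$ of all words of one type, a nonempty $D\subseteq T$, and a positive rational function $\Lambda(\pi,d,y)$, with the following properties.
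\begin{enumerate}
\item[(i)] $\kappa(W)<\kappa$, and $g(i,W)<\delta$ for all $i$.
\item[(ii)] For every $\pi$ and every predictor $q$, the average of $\Lambda(\pi,d,q[\pi d])$ over $d\in D$ is at most $1/2$.
\item[(iii)] For all $d\in D$, $x\in T$ and $y\in J^w$, the average of $\ln\Lambda(\pi,d,y)$ over the $\pi$ with $\pi d=x$ is at least $\kappa\ln|D|+\lambda(\rho w-G(x,y))$.
\item[(iv)] For every predictor $q$, the average of $G(x,q[x])$ over $x\in T$ is at least $\rho w$.
\end{enumerate}
\end{lmm}
\begin{proof}
\emph{The channel.} Leakage is convex and lower semicontinuous in $W$, and it vanishes exactly on the channels that ignore their input. For $a\in[v_-,v]$, let $\kappa^*(a)$ be the least leakage of a channel with $\max_ig(i,W)\le a$. This function is convex, zero at $v$, and positive before $v$. So it is strictly decreasing. Take $a\in(\rho,\delta)$ and a rational $\kappa$ with $\kappa^*(a)<\kappa<\kappa^*(\rho)$. Mixing an optimal channel for $a$ with a little of another channel gives a $W$ that has positive rational entries and satisfies (i).

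Such a pair $(W,\kappa)$ can be recognized effectively. Indeed, with $\xi=1-\max_i\nu(i)$ we have $\I(\nu,W)\le\xi\ln(1/\min W)$ and $\Ent(\nu)\ge\xi\ln(1/\xi)$. So the ratio tends to zero effectively at the point masses, and $\kappa(W)$ is computable.

\emph{A separating inequality.} For a positive rational law $\nu$ on $I$ and positive rational conditional laws $U(i|j)$, define an affine function of a channel $W'$ by
$$L_{\nu,U}(W')=\sum_{i,j}\nu(i)W'(j|i)\ln\frac{U(i|j)}{\nu(i)}.$$
Its supremum over $U$ is $\I(\nu,W')$. Since $\kappa<\kappa^*(\rho)$, at every $W'$ one of the functions $g(i,W')-\rho$ and $L_{\nu,U}(W')-\kappa\Ent(\nu)$ is positive. By compactness finitely many of them suffice. By the minimax theorem, a convex combination of these is positive everywhere. Perturb and rescale the weights. We get a positive rational law $\nu_0$, positive rationals $\mu_1,\dots,\mu_r$, and $\zeta>0$ such that, for all $W'$,
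\begin{equation}
\label{eq:dual}
\sum_i\nu_0(i)g(i,W')-\rho+\sum_{l=1}^r\mu_l\big(L_{\nu_l,U_l}(W')-\kappa\Ent(\nu_l)\big)>\zeta.
\end{equation}
It is enough to check this at the finitely many deterministic channels. So $W$, $\kappa$ and all these data can be found by a joint search.

\emph{The test.} Take a rational $\lambda>0$ with $\lambda\sum_l\mu_l\nu_l\le\nu_0$. Take $w$ such that all $w\nu_0(i)$ and $w\lambda\mu_l\nu_l(i)$ are integers, and such that $C=2(w+1)^{r|I|}$ satisfies $\ln C\le\lambda\zeta w$. Choose disjoint sets of positions $X_l$ of sizes $\lambda\mu_lw$. Let $T$ be the words of type $\nu_0$. Let $D$ be the words that have type $\nu_l$ on each $X_l$ and carry a fixed filler elsewhere, chosen so that $D\subseteq T$. Put
$$\Lambda(\pi,d,y)=\frac1C\prod_l\prod_{a\in X_l}\frac{U_l(d_a|y_{\pi(a)})}{\nu_l(d_a)}.$$

Suppose the letters on each $X_l$ are drawn independently from $\nu_l$, and $y=q[\pi d]$. Each answer depends only on earlier moves, so the double product has mean $1$. The event $d\in D$ has probability at least $2/C$, and given this event $d$ is uniform on $D$. This proves (ii).

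For (iii), let $W'(j|i)$ be the frequency of $j$ in $y$ among the positions where $x$ has $i$. Given $\pi d=x$, the position $\pi(a)$ is uniform among those where $x$ has the letter $d_a$. So the average in (iii) equals $\lambda w\sum_l\mu_lL_{\nu_l,U_l}(W')-\ln C$. Now apply (\ref{eq:dual}) and the bound $\ln|D|\le\lambda w\sum_l\mu_l\Ent(\nu_l)$.

Finally, for uniform $\pi$ and $d$, property (ii) and Jensen's inequality give $\E\ln\Lambda(\pi,d,q[\pi d])<0$. Together with (iii), this gives (iv).
\end{proof}

\section{No Boosting}
\label{sec:noboost}

Imagine a booster who must predict an unknown target $r$ from a class $S$. He may name any transformation $\phi$, and he receives a predictor that holds $\phi(r)$ to rate $\delta$. This narrows down the class. He may do so $k$ times, choosing each transformation after seeing the earlier predictors in full. The class is hard if he still cannot hold $r$ below rate $\rho$.

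\begin{dff}[Hard Classes]
\label{dff:hard}
Fix parameters $(\rho,\delta,s,t)$, and let $S\subseteq\mathcal S_n$.
\begin{itemize}
\item $S$ is \emph{$0$-hard} if for every predictor $q$ there are $r\in S$ and $m\in[t,n]$ with $G_m(r,q)\ge\rho m$.
\item $S$ is \emph{$(k+1)$-hard} if for every map $\phi$ from $S$ to infinite targets there are a predictor $q$ and a $k$-hard $S'\subseteq S$ such that $G_m(\phi(r),q)\le\delta m+s$ for all $r\in S'$ and all $m$.
\end{itemize}
\end{dff}

\begin{thr}[No Boosting]
\label{thr:noboost}
From rationals $v_-<\rho<\delta\le v$ and $k\in\mathbb N$ one can compute $s$ such that, for every $t$, there is a $k$-hard class with parameters $(\rho,\delta,s,t)$.
\end{thr}

Our targets play $k+1$ blocks. In each block they read their moves from a large table, at places chosen by hashing the history. The predictors we hand out are informative about the next block only after a bounded number of exceptional histories. So the booster has to steer the play into one of these. In call $j$ we hide a secret in block $j$. By Lemma \ref{lmm:freeze}, he learns only a fraction $\kappa$ of it. By Lemma \ref{lmm:test}, he needs more than that to reach an exceptional history cheaply. The idea that limited information about a table spoils few of its samples goes back to Nisan and Zuckerman \cite{NZ}.

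\subsection{Tables and Constants}

Supersets of hard classes are hard, so we may assume $k\ge1$. Apply Lemma \ref{lmm:test} to $\rho_1=(\rho+\delta)/2$ and $\delta$. Let $R\ge1$ be an integer bound on $|\ln\Lambda|$. Choose rationals $\epsilon>0$, and then $\theta>0$, so small that
\begin{gather*}
\rho+4\epsilon\le\rho_1,\qquad \lambda w(\rho_1-\rho-\epsilon)\ge(4R+3)\epsilon,\qquad \max_ig(i,W)\le\delta-2\epsilon,\\
\theta\le\epsilon<1/4,\qquad 4\theta\ln|D|\le\epsilon .
\end{gather*}

Give $T^b$ the normalized Hamming distance $\dist$, treating words as single symbols. A map $\psi:T^b\to T^{b'}$ is \emph{standard} if $\psi(z)_c=\pi_cz_{f(c)}$, where the $\pi_c$ are permutations and $f$ takes each of its $b$ values equally often. Standard maps are isometries, and they are closed under composition.

\begin{lmm}
\label{lmm:embed}
From $b$, $C$ and a rational $\eta>0$ one can compute $b'$ with the following property. For every $Y\subseteq T^{b'}$ of density at least $2^{-C}$, some standard map $T^b\to T^{b'}$ has all its values within distance $\eta$ of $Y$.
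\end{lmm}
\begin{proof}
By McDiarmid's inequality, the densities of two sets at distance at least $\eta$ have product at most $e^{-\eta^2b'}$. Let $b'$ be a multiple of $b$, and choose the $\pi_c$ independently and uniformly. Each $\psi(z)$ is then uniform on $T^{b'}$. So the failure probability is at most $|T|^b2^Ce^{-\eta^2b'}$, which is less than $1$ for large $b'$.
\end{proof}

Choose the remaining constants in the following order. All but $\eta$ are positive integers. All are computable from $\rho,\delta,k$, and none depends on $t$.
\begin{itemize}
\item Take $\beta\ge w\ln(|I||J|)/\epsilon^2$, and put $\eta=\epsilon/(2k(\beta+1)^k)$.
\item Put $b_k=1$. For $j=k,\dots,1$, take $a_j\ge b_j\log_2|T|/\epsilon$ and $C_j\ge(a_j\log_2(2|I||J|)+1)/\eta$. Obtain $b_{j-1}$ from Lemma \ref{lmm:embed} applied to $b_j$, $C_j+1$ and $\eta$.
\item Take $K\ge b_0/\epsilon^2$. Take $M$ with $e^{\epsilon M}>2$ and $Ke^{-\epsilon^2M/(2R^2)}\le\theta^2$.
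\item Take $s_0$ with $e^{-4\epsilon(s_0-1)}\sum_{m\ge1}e^{-2\epsilon^2m}\le\theta$.
\end{itemize}

Given $t$, take a multiple $\ell\ge t$ of $M$ with $2^{-\ell}\le\theta$. An \emph{epoch} is $w$ consecutive rounds. Put $n_0=0$ and $n_j=(\beta+1)^{j-1}\ell$ for $1\le j\le k+1$. \emph{Block} $j$ consists of the epochs $i\in(n_{j-1},n_j]$, and has $\ell_j=n_j-n_{j-1}$ epochs. Put $n=n_{k+1}$ and $N_j=a_jn$. Note that $2k\eta n=\epsilon\ell$.

A play \emph{wins} block $j$ if its payoff there is at least $(\rho+\epsilon)w\ell_j$. Since $\beta\epsilon\ge1$, its overall average payoff at the end of that block is then at least $\rho$.

A \emph{cell} is a pair $(i,c)$ with $1\le i\le n$ and $1\le c\le b_0$. For each history $u$ of length $wn_{j-1}$ and each epoch $i$ of block $j$, we choose a cell $(i,h(u,i))$, and say that $u$ \emph{reads} it.

\begin{lmm}
\label{lmm:hash}
One can choose $h$ so that, for every block $j$ and every set of at most $\epsilon\ell_jb_0$ cells of that block, fewer than $K$ histories read more than $2\epsilon\ell_j$ cells of the set.
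\end{lmm}
\begin{proof}
Treat each block separately, and choose $h$ uniformly at random. There are at most $e^{\epsilon^2\ell_j}$ histories $u$. For a fixed set, they read too many cells independently, each with probability at most $e^{-2\epsilon^2\ell_j}$. So the failure probability is at most $2^{b_0\ell_j}e^{-K\epsilon^2\ell_j}<1$.
\end{proof}

A \emph{table} assigns a word of $T$ to each cell, so its $i$th line is an element of $T^{b_0}$. A table defines a target of depth $wn$. If the current block began at history $u$, then in epoch $i$ this target plays the word in cell $(i,h(u,i))$.

\subsection{Atoms}

An atom is an approximate copy of the space of narrower tables, with the first blocks fixed.

\begin{dff}[Atoms]
An \emph{atom of level $j$}, for $0\le j\le k$, is a map $F$ from parameters $z=(z_i)_{n_j<i\le n}$, with $z_i\in T^{b_j}$, to tables. The lines $F(z)_i$ are constant for $i\le n_j$, and depend only on $z_{\le i}$ for $i>n_j$. The atom comes with standard maps $\psi_{z_{<i}}:T^{b_j}\to T^{b_0}$ such that, for every $z$,
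$$\sum_{i>n_j}\dist\big(F(z)_i,\psi_{z_{<i}}(z_i)\big)\le2j\eta n.$$
\end{dff}

A cell $(i,c)$ with $i>n_j$ is \emph{wrong} for $z$ if $F(z)_i$ and $\psi_{z_{<i}}(z_i)$ differ at $c$. There are at most $\epsilon\ell b_0$ wrong cells. A history of length $wn_j$ is \emph{spoiled} for $z$ if it reads more than $2\epsilon\ell_{j+1}$ wrong cells. By Lemma \ref{lmm:hash}, each $z$ has fewer than $K$ spoiled histories. The \emph{exceptional set} $E(F)$ consists of the histories that are spoiled for more than a fraction $\theta$ of all $z$. Thus
$$|E(F)|\le K/\theta.$$

Against a given predictor, all targets of $F$ produce the same play through block $j$. We say that $F$ \emph{escapes} the predictor if this play wins some block or lies outside $E(F)$. A family of atoms of one level is \emph{alive} if every predictor is escaped by one of its members. One atom is \emph{inside} another if its range is contained in the range of the other.

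\begin{lmm}
\label{lmm:last}
The targets of an alive family of level $k$ form a $0$-hard class.
\end{lmm}
\begin{proof}
Let $F$ escape a given predictor. If a block has been won, we are done. Otherwise block $k+1$ begins at some $u\notin E(F)$. Choose $z$ uniformly. Given $z_{<i}$, the history before epoch $i$ is fixed, and the word $\psi_{z_{<i}}(z_i)_{h(u,i)}$ is uniform on $T$. By Lemma \ref{lmm:test}(iv), that word earns at least $\rho_1w$ on average. It is the word actually played, unless its cell is wrong. The expected fraction of wrong cells among those read is at most $2\epsilon+\theta\le3\epsilon$. So the expected payoff per round in the last block is at least $\rho_1-3\epsilon\ge\rho+\epsilon$, and some $z$ wins that block.
\end{proof}

For an atom of level $j-1$, write a parameter as $z=(z',z'')$, where $z'$ is its part in block $j$. A set of tails $z''$ is \emph{thick} if its density is at least $(2|I||J|)^{-N_j}$.

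\begin{lmm}
\label{lmm:sub}
Let $1\le j\le k$, let $F$ be an atom of level $j-1$, fix $z'$, and let $X$ be thick. There is an atom of level $j$ whose tables all have the form $F(z',z'')$ with $z''\in X$.
\end{lmm}
\begin{proof}
We turn a parameter $y$ of level $j$ into a tail $z''$, one line at a time. Let $\alpha>0$ be the density of $X$ among the extensions of the lines chosen so far.

If some next line raises this density to at least $2^{C_j}\alpha$, take it, and call the step a jump. Otherwise, the next lines that leave density at least $\alpha/2$ form a set $Y$ of density at least $2^{-C_j-1}$. Take the standard map $\psi'$ that Lemma \ref{lmm:embed} gives for $Y$, and let $z''_i\in Y$ be within $\eta$ of $\psi'(y_i)$. At a jump, let $\psi'$ be any standard map.

The density stays positive, so $z''\in X$. It never exceeds $1$, so the number of jumps is at most $(N_j\log_2(2|I||J|)+n)/C_j\le\eta n$. Hence $\sum_i\dist(z''_i,\psi'(y_i))\le2\eta n$. The new atom is $y\mapsto F(z',z'')$, with the standard maps $\psi_{z_{<i}}\circ\psi'$. Its distance bound follows from the triangle inequality, because standard maps are isometries.
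\end{proof}

\subsection{Answering One Call}

Fix $j\in\{1,\dots,k\}$ and a map $\phi$. A \emph{plan} is a set of histories of length $N_j$ that are all consistent with a single predictor. A history or plan is \emph{$s$-light} if $G(u)\le(\delta-\epsilon)|u|+s$ for every prefix $u$ occurring in it. A plan \emph{covers} an atom if, for each target $r$ of the atom, $\phi(r)$ is consistent with a member of the plan.

\begin{lmm}
\label{lmm:run}
Let $F$ be an atom of level $j-1$ on whose targets $\phi$ is defined, and let $\Pi$ be an $s$-light plan, $s\ge0$. There are
\begin{itemize}
\item a nonempty family of at most $|D|^M$ atoms of level $j$ inside $F$,
\item an $(s+s_0)$-light plan $\Pi'\supseteq\Pi$ that covers them, and
\item a set $B$ of at most $K|D|^M$ histories of length $wn_{j-1}$,
\end{itemize}
such that every predictor whose play against $F$ through block $j-1$ is outside $B$ is escaped by one of the new atoms. Any one prescribed history $u_0\notin E(F)$ can be kept out of $B$.
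\end{lmm}
\begin{proof}
\emph{Hiding a secret.} Divide block $j$ into $M$ equal intervals. A random \emph{frame} consists of the following independent uniform choices:
\begin{itemize}
\item an epoch $\tau_a$ in the $a$th interval, for each $a\le M$;
\item a permutation $\pi_{a,c}$, for each $a\le M$ and $c\le b_{j-1}$;
\item a line $z_i\in T^{b_{j-1}}$, for each other epoch $i>n_{j-1}$.
\end{itemize}
A \emph{secret} $d\in D^M$ completes the frame to a parameter $z(d)$, whose line at $\tau_a$ is $(\pi_{a,c}d_a)_c$. Choose $d$ uniformly and independently of the frame, and put $z=z(d)$. Then $z$ is uniform, and independent of $(\tau,d)$.

Let $p_d$ be the image under $\phi$ of the target of $F(z(d))$. At a proper prefix $u$ of a member of $\Pi$, let $W_u$ always output the answer that $\Pi$ prescribes. At every other $u$, let $W_u=W$. For each frame, Lemma \ref{lmm:freeze} gives a play $\omega$ of length $N_j$ and a predictor $q$ consistent with $\Pi$, such that
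\begin{equation}
\label{eq:entropy}
\Ent(d\mid\text{frame},q)\ge(1-\kappa)M\ln|D|.
\end{equation}

The law of $\omega$ depends on the frame and the secret only through $z$. Therefore:
\begin{quote}
$(*)$ Given $(z,d,\omega)$, the $\tau_a$ are independent and uniform in their intervals. Given the $\tau_a$ as well, the $\pi_{a,c}$ are independent, and uniform subject to $\pi_{a,c}d_a=z_{\tau_a,c}$.
\end{quote}

Let $X(z',\omega)$ be the set of tails for which the $\phi$-image of the target of $F(z',\cdot)$ is consistent with $\omega$. When this set is thick, let $F_{z',\omega}$ be an atom given by Lemma \ref{lmm:sub}. We fix this choice as a function of $(z',\omega)$ alone.

\emph{Betting on the secret.} Let $P$ be a history through block $j$ that is consistent with the target of $F(z(d))$. Let $u$ be its prefix through block $j-1$. The map $\psi_{z_{<\tau_a}}$ puts in the cell $(\tau_a,h(u,\tau_a))$ a word $\tilde\pi_ad_a$. Here $\tilde\pi_a=\pi'\pi_{a,c}$, where $\pi'$ and $c$ are determined by $\tau_a$, $z_{<\tau_a}$ and $u$. Let $y_a$ be the answers in $P$ during epoch $\tau_a$.

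Define factor $a$ to be $1/2$ if that cell is wrong, and $\Lambda(\tilde\pi_a,d_a,y_a)$ otherwise. The \emph{capital} of $P$ is the product of the $M$ factors. Call it \emph{large} if it is at least $|D|^{\kappa M}e^{2\epsilon M}$.

Fix a frame and any predictor, and let $P_d$ be its play through block $j$ against the target of $F(z(d))$. Given $d_1,\dots,d_{a-1}$, the earlier factors, the history before epoch $\tau_a$, and $\tilde\pi_a$ are all fixed. By Lemma \ref{lmm:test}(ii), factor $a$ averages at most $1/2+1/2$ over $d_a$. So the capital of $P_d$ averages at most $1$, and
\begin{equation}
\label{eq:few}
|\{d:P_d\text{ has large capital}\}|\le|D|^{(1-\kappa)M}e^{-2\epsilon M}.
\end{equation}

\emph{Good secrets.} Given the frame and $q$, each secret determines $z$ and $\omega$. Call the secret \emph{good} if the following hold.
\begin{enumerate}
\item $\omega$ is $(s+s_0)$-light.
\item $X(z',\omega)$ is thick.
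\item $u_0$, if prescribed, is not spoiled for $z$.
\item Suppose that $P\in E(F_{z',\omega})$ is consistent with the target of $F(z)$, that it does not win block $j$, and that its prefix through block $j-1$ is not spoiled for $z$. Then $P$ has large capital.
\end{enumerate}
Condition 4 is vacuous when condition 2 fails. We check that each condition fails with probability at most $\theta$.

For condition 1, the play is $(s+1)$-light up to the moment it leaves the proper prefixes of $\Pi$. After that, each payoff has conditional mean at most $\delta-2\epsilon$. By Azuma's inequality, the failure probability is at most $\sum_{m\ge1}\exp(-2(\epsilon m+s_0-1)^2/m)\le\theta$.

For condition 2, fix $z'$. Each of the $(|I||J|)^{N_j}$ values of $\omega$ has probability at most the density of $X(z',\omega)$. So the failure probability is at most $2^{-N_j}\le\theta$. For condition 3, use that $z$ is uniform and $u_0\notin E(F)$.

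For condition 4, fix $(z,d,\omega)$. This fixes the at most $K/\theta$ histories $P$ in question. Take one of them. By $(*)$, the logarithms of its factors are independent, and they lie in $[-R,R]$. Let $G^i$ be the payoff of $P$ in epoch $i$. If $\tau_a=i$ and the cell read there is not wrong, then $\tilde\pi_a$ is uniform among the permutations that send $d_a$ to the word played. By Lemma \ref{lmm:test}(iii), the logarithm of factor $a$ then has mean at least
$$\kappa\ln|D|+\lambda(\rho_1w-G^i).$$
By (iii) again, this quantity never exceeds $R$. So at a wrong cell the logarithm falls short of it by at most $2R$. At most a fraction $2\epsilon$ of the cells read are wrong, and block $j$ is not won. Averaging over the $\tau_a$, the logarithm of the capital has mean at least
$$M\big(\kappa\ln|D|+\lambda w(\rho_1-\rho-\epsilon)-4\epsilon R\big)\ge M(\kappa\ln|D|+3\epsilon).$$
By Hoeffding's inequality, the capital fails to be large with probability at most $e^{-\epsilon^2M/(2R^2)}\le\theta^2/K$. A union bound over $P$ finishes the check.

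\emph{Choosing the outcome.} Fix a frame and a $q$ of positive probability for which the number $\chi$ of good secrets is greatest. Since $4\theta<1$, we have $\chi\ge1$. Splitting according to whether $d$ is good gives
$$\Ent(d\mid\text{frame},q)\le\ln2+4\theta M\ln|D|+\ln\chi.$$
With (\ref{eq:entropy}), this gives $\chi\ge\frac12|D|^{(1-\kappa)M}e^{-\epsilon M}$. This exceeds the bound in (\ref{eq:few}).

The new atoms are the $F_{z',\omega}$ of the good secrets. Add their plays $\omega$ to $\Pi$. The result is consistent with $q$, so it is a plan. It is $(s+s_0)$-light and covers the new atoms. Let $B$ be the set of histories that are spoiled for $z(d)$ for some good $d$. Then $|B|\le K|D|^M$ and $u_0\notin B$.

Take any predictor whose play through block $j-1$ is outside $B$. By (\ref{eq:few}), there is a good $d$ such that $P_d$ does not have large capital. By condition 4, $P_d$ wins block $j$ or lies outside $E(F_{z',\omega})$. The tables of $F_{z',\omega}$ agree with $F(z(d))$ through block $j$. So this atom escapes the predictor.
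\end{proof}

\begin{proof}[Proof of Theorem \ref{thr:noboost}]
Put $H=(1+K|D|^M)|D|^M$ and $s=H^k(s_0+1)$. We show by downward induction on $j$ that the targets of an alive family of at most $H^j$ atoms of level $j$ form a $(k-j)$-hard class. This suffices, because the identity map is an atom of level $0$ with empty exceptional set, and so is alive by itself. The case $j=k$ is Lemma \ref{lmm:last}.

Take such a family of level $j-1$ and a map $\phi$. Start with the empty plan, and keep extending it as follows. For each atom $F$, apply Lemma \ref{lmm:run} once, obtaining a set $B$. Then apply it to $F$ again for each $u_0\in B\setminus E(F)$. There are at most $H^j$ applications in all, and at most $H^j$ new atoms.

The new family is alive. Indeed, suppose $F$ escapes a predictor. If the play has won a block, then every new atom inside $F$ escapes too. Otherwise the play is outside $E(F)$. It is then outside the set $B$ of one of the applications, and that application supplies an atom which escapes.

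The final plan is $H^ks_0$-light and covers the new atoms. Let $q$ follow this plan for $N_j$ rounds. After that, let it use Lemma \ref{lmm:elim} on the $\phi$-images of the new targets. There are at most $H^k|T|^{b_jn}\le H^k2^{\epsilon N_j}$ of them. So for each new target $r$ and each $m\ge N_j$,
$$G_m(\phi(r),q)\le(\delta-\epsilon)N_j+H^ks_0+v_-(m-N_j)+\log_2H^k+\epsilon N_j\le\delta m+s.$$
For $m<N_j$, the same bound follows from lightness.
\end{proof}

\begin{cor}[Simultaneous Calls]
\label{cor:par}
Let $S$ be $k$-hard with parameters $(\rho,\delta,s,t)$, and let $\phi_1,\dots,\phi_k$ map $S$ to targets. There are a single predictor $q$ and a $0$-hard $S'\subseteq S$ such that $G_m(\phi_i(r),q)\le\delta m+k(s+1)$ for all $i$, all $m$, and all $r\in S'$.
\end{cor}
\begin{proof}
The predictor $q$ runs $q_1,\dots,q_k$ in turn. It abandons the current one as soon as that one has conceded more than $\delta m+s$ in its own $m$ rounds. Given $q_1,\dots,q_{i-1}$, let $\phi_i'(r)$ be the continuation of $\phi_i(r)$ from the moment $q_i$ starts. If that moment never comes, let it be arbitrary. Obtain $q_i$ and the next subclass by applying hardness to $\phi_i'$. For $r$ in the final class, $q_i$ is never abandoned against $\phi_i(r)$. Each phase exceeds rate $\delta$ by a total of at most $s+1$.
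\end{proof}

\section{Values Above $v$}

We prove Theorem \ref{thr:main}(b). Replace $g$ by the game $(j,i)\mapsto1-g(i,j)$, in which the environment is the target. Its pure maxmin is $1-v_+$, and its value is $1-v$. So it suffices to prove the following for every game.

\begin{thr}
\label{thr:above}
For every real $\delta\in[v_-,v]$ there is an oracle $A$ with
$$\sup_{p\le_TA}\ \inf_{q\text{ computable}}\ \limsup_m G_m(p,q)/m=\delta.$$
\end{thr}

For $\delta=v_-$ a computable oracle works, so assume $\delta>v_-$. The oracle will itself be a target.

Call a class of depth $n$ \emph{finitely $k$-hard} if it satisfies Definition \ref{dff:hard} with ``all $m$'' replaced throughout by ``all $m\le n|\mathcal S_n|$''. This property is decidable for rational parameters, and it follows from $k$-hardness.

A \emph{tree} is a nonempty computable set $\mathcal T$ of finite targets that is closed under restriction and has no dead ends. A \emph{request at rate $\alpha$} is a triple $(\rho,\delta',k)$, with rationals $v_-<\rho<\delta'\le\alpha$. The tree is \emph{$\alpha$-rich} if there is a computable function $s$ with the following property. For every such request, every node has an extension $\sigma$ and a class $S$ such that
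\begin{itemize}
\item $\sigma\cat r\in\mathcal T$ for all $r\in S$, and
\item $S$ is finitely $k$-hard with parameters $(\rho,\delta',s(\rho,\delta',k),|\sigma|^2+1)$.
\end{itemize}
We say that $(\sigma,S)$ \emph{meets} the request. By Theorem \ref{thr:noboost}, the full tree is $v$-rich. Richness is preserved when we lower $\alpha$, and when we keep only the nodes comparable with a given node.

\begin{lmm}
\label{lmm:fusion}
Let $\alpha\in(v_-,v]$ be rational, let $\mathcal T$ be $\alpha$-rich, and let $\Phi$ be a Turing functional. There is an $\alpha$-rich subtree for which one of the following holds.
\begin{itemize}
\item $\Phi^A$ is partial for every branch $A$.
\item There is a computable predictor $q$ such that, for every branch $A$, $\Phi^A$ is a target with $\limsup_mG_m(\Phi^A,q)/m\le\alpha$.
\end{itemize}
\end{lmm}
\begin{proof}
If for some node and some input no extension in $\mathcal T$ makes $\Phi$ converge, restrict to that node. Otherwise, we can effectively extend any node so that it determines $\Phi$ to any given depth.

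List the pairs consisting of a finite target and a request at rate $\alpha$, each infinitely often. Let $(\rho_i,\delta_i,k_i)$ be the $i$th request, and put $s_i=s(\rho_i,\delta_i,k_i+1)$. At stage $i\ge1$ we have a finite set $P_i\subseteq\mathcal T$ of leaves of a common depth at least $i$. We also have a time $m_i\ge i(|P_i|+s_i)$, up to which $q$ is defined. Begin with one leaf and an arbitrary initial part of $q$.

Choose a leaf that extends the $i$th listed target, or any leaf if there is none. Above it, find $(\sigma,S)$ meeting $(\rho_i,\delta_i,k_i+1)$. Let $n\ge i$ be the depth of $S$. Take
$$m_{i+1}\ge\max\{2m_i,\ (i+1)(|P_i|+|S|+s_{i+1})\}.$$
Extend each $\sigma\cat r$ with $r\in S$, and each of the other leaves, to a node that determines $\Phi$ to depth $m_{i+1}$. Give these nodes a common depth. Let $p_r$ be the target determined above $\sigma\cat r$. Call the targets determined above the other leaves the \emph{old} targets.

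Between times $m_i$ and $m_{i+1}$, the predictor $q$ goes through up to three phases.
\begin{enumerate}
\item While some old target is consistent with the history, it plays a best response to the first such target. It guesses wrongly fewer than $|P_i|$ times.
\item Let $\phi(r)$ be the continuation of $p_r$ after phase 1, completed arbitrarily. (It is arbitrary if phase 1 does not end.) Finite hardness gives a predictor and a finitely $k_i$-hard $S'\subseteq S$, both of which can be found by search. Now $q$ runs this predictor for $n|\mathcal S_n|$ rounds.
\item It uses Lemma \ref{lmm:elim} on the targets $p_r$.
\end{enumerate}
Let $P_{i+1}$ consist of the chosen extensions of the other leaves and of the $\sigma\cat r$ with $r\in S'$.

The restrictions of all these leaves form a tree. It is $\alpha$-rich, with the function $s(\rho,\delta',k+1)$. The extra cost of phase 3 is at most a fraction $1/n$ of the length of phase 2. So, along any branch, the payoff between times $m_i$ and $m\le m_{i+1}$ is at most
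$$(\alpha+1/i)(m-m_i)+|P_i|+s_i\le(\alpha+1/i)(m-m_i)+m_i/i.$$
Since $m_{i+1}\ge2m_i$, summing over the stages gives $G_m\le\alpha m+o(m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr:above}]
Take rationals $v\ge\alpha_1\ge\alpha_2\ge\cdots$ with limit $\delta$. We build decreasing trees, the $e$th of which is $\alpha_e$-rich. List the functionals and the computable predictors, each infinitely often.

At stage $e$, first apply Lemma \ref{lmm:fusion} to the $e$th functional, at rate $\alpha_e$. Then find $(\sigma,S)$ with $|\sigma|\ge e$ that meets a request $(\rho,\alpha_e,0)$ with $\rho>\delta-1/e$. Some $r\in S$ earns at least $\rho m$ against the continuation of the $e$th predictor, at some time $m>|\sigma|^2$. Restrict the tree to $\sigma\cat r$. The overall average at that time is at least $\rho e/(e+1)$.

Let $A$ be a branch of all the trees. As a target, $A$ has limit superior at least $\delta$ against every computable predictor. For every $e$, each target computable from $A$ is held to $\alpha_e$ by some computable predictor.
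\end{proof}

\section{Values Below $v$}

We prove Theorem \ref{thr:main}(a). For $\delta=v_-$, take an oracle that lists all computable targets. A best response to the first listed target consistent with the history guesses wrongly only finitely often.

Now assume $\delta>v_-$, and take rationals $v\ge\alpha_1\ge\alpha_2\ge\cdots$ with limit $\delta$. We first build one predictor for each rate, and then code them all into one oracle. Say that $p$ \emph{reaches $\rho$} against $q$ if $G_m(p,q)\ge\rho m$ for infinitely many $m$.

\begin{lmm}
\label{lmm:generic}
There are predictors $q_1,q_2,\dots$ such that the following hold for every $j$, where $Q_j=q_1\oplus\dots\oplus q_j$.
\begin{enumerate}
\item[(i)] $\limsup_mG_m(p,q_j)/m\le\alpha_j$ for every computable target $p$.
\item[(ii)] For every rational $\rho\in(v_-,\alpha_j)$ and every uniformly $Q_j$-computable sequence of predictors $e_0,e_1,\dots$, some computable target reaches $\rho$ against every $e_x$.
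\end{enumerate}
\end{lmm}
\begin{proof}
By the hyperimmune-free basis theorem \cite{JS}, applied to the completions of Peano arithmetic, there is a set $Z$ with two properties. It computes a member of every nonempty $\Pi^0_1$ class in Cantor space. Every total $Z$-computable function is bounded by a computable function.

\emph{Conditions.} A \emph{promise} for component $j$ is a triple $(p,a,s)$, where $p$ is a target and $a,s\in\mathbb N$. It says that
$$G_m(p,q_j)-G_a(p,q_j)\le\alpha_j(m-a)+s\qquad\text{for all }m\ge a.$$
Its \emph{reserve} at time $m$ is the right side minus the left side.

A \emph{condition} gives each of finitely many components a finite predictor $\sigma_j$, and a finite set of promises with $p\le_TZ$ and $a\le|\sigma_j|$. Each promise must be kept up to time $|\sigma_j|$. Its reserve at that time must be at least the number of promises of the component. A condition is extended by extending the predictors and adding promises.

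Since $\alpha_j>v_-$, Lemma \ref{lmm:elim} lets us extend any component so that all its reserves grow without bound. We can then add a promise for any computable target. Doing this for every component and every computable target ensures (i).

For (ii), fix $j$, $\rho$ and a functional $\Phi$, which is meant to compute the $e_x$ from $Q_j$. Let $c$ be the current condition. Only its first $j$ components matter here. Suppose that some extension of $c$ has an input on which no further extension makes $\Phi$ converge. Then we take that extension. Otherwise we construct a computable target, as follows.

\emph{Tasks.} Fix rationals $\rho<\rho'<\delta'<\alpha_j$. Let $s_k$ be the additive constant in Corollary \ref{cor:par} for $2jk$ maps and the classes that Theorem \ref{thr:noboost} gives at rates $\rho',\delta'$. It is computable from $k$, and does not depend on $t$.

A \emph{stem} $\sigma$ is a $j$-tuple of finite predictors of a common depth $|\sigma|$. Call $(\sigma,k)$, with $k\ge1$, \emph{admissible} if $c$ has at most $k$ promises in each of these components, and $\sigma$ extends the predictors of $c$, keeps those promises, and leaves each with reserve at least $s_k$. The set $Z$ decides admissibility.

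A \emph{task} is a tuple $(\sigma,k,x,p)$, where $p$ is a finite target. A finite target $p'\supseteq p$ \emph{solves} the task if the following holds. For every choice of $k$ arbitrary infinite targets for each of the $j$ components, there is a stem $\sigma'\supseteq\sigma$ such that
\begin{itemize}
\item $\sigma'$ keeps the promise $(p^*,|\sigma|,s_k)$ for each chosen target $p^*$, in its component, and
\item $\Phi^{\sigma'}$ computes enough of $e_x$ to show that $G_m(p',e_x)\ge\rho m$ for some $m$ with $|p|<m\le|p'|$.
\end{itemize}
The choices that have no such $\sigma'$ form a $\Pi^0_1$ class. By compactness, ``$p'$ solves the task'' is computably enumerable. If $p'$ does not solve it, then $Z$ computes a counterexample.

\emph{Admissible tasks have solutions.} Take $t\ge1$ with $\rho't\ge\rho(t+|p|)$. Let $S$ be the $2jk$-hard class that Theorem \ref{thr:noboost} gives for $\rho',\delta',t$. Suppose no $p\cat r$ with $r\in S$ solves the task. Choose a $Z$-computable counterexample for each $r$.

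The continuations of these counterexamples after their plays against $\sigma$ give $jk$ maps on $S$. The continuations of the targets promised in $c$ give at most $jk$ constant maps. Corollary \ref{cor:par} gives a predictor $q$ and a $0$-hard $S'\subseteq S$. Extend every component of $\sigma$ by $q$. This keeps the promises of $c$. It also keeps the promises $(p^*,|\sigma|,s_k)$ for the counterexamples of all $r\in S'$. Since $\delta'<\alpha_j$, all their reserves tend to infinity. So after enough rounds we have a condition that extends $c$ and contains all these promises.

A further extension, which we may take to have a stem $\sigma'$, makes $\Phi$ compute $e_x$ to the depth of the targets $p\cat r$. Apply $0$-hardness to the continuation of $e_x$ after its play against $p$. Some $r\in S'$ earns at least $\rho'm\ge\rho(m+|p|)$ in its first $m\ge t$ rounds. Then $\sigma'$ contradicts the choice of the counterexample for this $r$.

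\emph{The computable target.} Consider the time needed to find a solution of a task, taken to be $0$ if the task is not admissible. This function is $Z$-computable, so it has a computable bound $f$. List all triples $(\sigma,k,x)$, each infinitely often. At each step, with $p$ the finite target built so far, search for $f(\sigma,k,x,p)$ steps for a solution. Adopt it if one is found. Otherwise extend $p$ by one round in a fixed way. The limit is a total computable target $p_\infty$.

Let $c'$ be any extension of $c$, and let $x$ and $m_0$ be given. Let $k$ bound the number of promises of $c'$. Extend the first $j$ components to a stem $\sigma$ that leaves all their reserves at least $s_k+k$. Then $(\sigma,k)$ is admissible. So an initial part of $p_\infty$ solves a task $(\sigma,k,x,p)$ with $|p|\ge m_0$. Apply this to the targets promised in $c'$, padded to $k$ per component. The resulting stem keeps the promises of $c'$ with reserves at least $k$. It therefore gives an extension of $c'$ which ensures $G_m(p_\infty,e_x)\ge\rho m$ for some $m>m_0$.

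So each triple $(j,\rho,\Phi)$ leaves countably many requirements, each of which can be met from any later condition. One sequence of conditions meets them all.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr:main}(a)]
We use the pointed trees of Sacks \cite{Sa}. A perfect tree is a map $\mathcal T:\{0,1\}^*\to\{0,1\}^*$ that preserves proper extension and incompatibility. After stage $j$ we have a perfect tree computable from $Q_j$, all of whose branches compute $Q_j$. Start with the identity map and $Q_0=\emptyset$.

At stage $j$, first keep only the addresses whose even bits spell a code of $q_j$. Every branch computes $Q_{j-1}$, hence the previous tree, hence its own address in that tree, hence $q_j$.

Next treat the $j$th pair $(\Phi,\rho)$ in a list of all functionals and all rationals $\rho\in(v_-,\delta)$. If on some input $\Phi$ diverges along all branches above some node, restrict to that node. Otherwise, pass to a $Q_j$-computable perfect subtree $\mathcal T$ on which $\Phi$ is total, by securing convergence on one more input before each splitting.

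In this second case, let $e_\xi$ be the predictor that $\Phi$ computes from the branch with address $\xi0^\infty$. By Lemma \ref{lmm:generic}(ii), one computable target $p$ reaches $\rho$ against every $e_\xi$. Thin the tree once more. Before the $i$th splitting, append zeros to the current address until $\Phi$ has shown an average payoff of at least $\rho$ for $p$ at some time later than $i$. This search halts and is computable from $Q_j$. Now $p$ reaches $\rho$ against $\Phi^A$ for every branch $A$.

Let $A$ be a branch of all the trees. It computes every $q_j$, so $\overline V(A)\le\delta$. For each predictor computable from $A$ and each $\rho<\delta$, some computable target reaches $\rho$ against it. So $\overline V(A)\ge\delta$.
\end{proof}

When $\delta$ is rational we can take every $\alpha_j=\delta$, and then the single environment $q_1$ attains the infimum. {\sc Even-Odds} with $\delta=2/5$ gives the minotaur's oracle.

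\section{Conclusion}

Against environments with an oracle, giving up randomness in a repeated game can cost any amount between $0$ and $v-v_-$. In the other direction, the lasting advantage of computable players can be any amount between $0$ and $v_+-v$. In {\sc Even-Odds}, Proposition \ref{prp:blind} shows that the intermediate values exist only because the predicted side can react.

We have not determined which values $\underline V$ takes in $(v_-,v)$, or which values $\overline V$ takes in $(v,v_+)$. For {\sc Even-Odds}, the first range is the interactive form of the gap found by Monin. Our hard classes provide a target that earns rate $\rho$ at the end of some block. The remaining ranges appear to need targets that earn this rate at all large times.

\end{document}
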